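# ATTAINING THE HOLEVO BOUND WITH BEAM SPLITTERS, SQUEEZED LIGHT AND COUNTING MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the one-mode Gaussian $P$-function, Hayashi found an asymptotically optimal collective measurement that is built from beam splitters. We show that beam splitters, phase shifters, squeezed sources and photon counters attain the Holevo bound for every multimode model of displaced thermal light, and for every finite-dimensional model carried by single photons. The samples undergo no nonlinear interaction and never interfere with each other. No postselection is used, and there is no feed-forward apart from the usual preliminary estimate. We also show that the squeezed sources cannot be replaced by classical light. With coherent sources, arbitrary single-mode detectors and arbitrary feed-forward, the bound is already missed for two thermal modes. For weak light in $d$ modes it is missed by a factor that tends to $d+1$.

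*Key words and phrases:* collective measurement, counting measurement, Gaussian $P$-function, Holevo bound, local oscillator, squeezed state.

## 1. Introduction

In quantum estimation a statistician chooses the measurement as well as the estimator. When several parameters are unknown, the best asymptotic accuracy is given by the Holevo bound, and in general it is reached only by measuring the samples collectively. This paper asks whether such a measurement can be assembled from the ordinary parts of an optical experiment. The proofs need little more than the canonical commutation relations and integration by parts.

The subject goes back to Helstrom [10], Yuen and Lax [23] and Holevo [11]. The asymptotic attainability of the Holevo bound was established, in various degrees of generality, by Hayashi and Matsumoto [9], Kahn and Guţă [13], Yamagata, Fujiwara and Gill [21], and Yang, Chiribella and Hayashi [22]. These proofs give abstract measurements. For one mode of displaced thermal light, Hayashi [8] gave an apparatus: beam splitters collect the amplitude into one mode, which is heterodyned, and the other modes are counted. Tsuda, Matsumoto and Hayashi [20] studied this apparatus when the transparencies are random. It works because the only parameter besides the amplitude is a photon number, and it does not apply to a coherence matrix or to a polarization qubit.

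The known proposals for other models need stronger devices. Guţă, Janssens and Kahn [7] couple qubits collectively to a field. The general scheme of Tsang [19] couples collective observables to bosonic ancillas, and for thermal light its Hamiltonian is cubic in the fields. An optical quantum computer [6, 14] could perform the measurement, using many rounds of feed-forward. Experiments have treated a few copies, stored in one photon [12] or in a quantum processor [3]. For four or more photonic qubits, Len [15] noted that no passive linear realization of the total-spin measurement was known to him.

We give a fixed linear network that suffices for all the models named in the abstract. Each sample is measured by its own balanced homodyne detectors, and both the difference and the sum of each pair of counts are kept. The sums contain the information that homodyne detection normally loses, but it is buried in the shot noise of the local oscillators. We therefore draw the local oscillators of all samples from a few common squeezed beams, by running Hayashi's network backwards. The uncertainty relation for these beams turns out to be exactly the matrix inequality that defines the Holevo bound (Theorems 1 and 2). The construction tolerates small random errors of transparency (Theorem 3). Finally we prove that classical light cannot do the same, even with feed-forward (Theorem 4).

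Several ingredients are known. Removing shot noise by squeezing is due to Caves [2], and dividing one squeezed beam among many sensors was used by Zhuang, Zhang and Shapiro [24]. Counting after a large displacement was used as a source of nonlinearity in [6]. Our passage to real matrices is related to the conjugate-copy method of Miyazaki and Matsumoto [16]. The common beams play the role of Holevo's auxiliary Gaussian system [11]. Receivers like those of Theorem 4 were studied for communication by Rosati, Mari and Giovannetti [18].

## 2. Problem

A sample consists of $d$ modes with annihilation operators $a=(a_1,\dots,a_d)^T$. The quadratures of a mode $b$ are $x_b=(b+b^\dagger)/\sqrt2$ and $p_b=(b-b^\dagger)/(i\sqrt2)$. Brackets denote expectations and colons denote normal ordering. All states are assumed to have finite photon-number moments of every order.

We are given $n$ independent samples in the state $\rho_\theta$, where $\theta$ lies in an open set $\Theta\subset\mathbf R^r$. We consider two kinds of models.

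**(P)** The state has a Gaussian $P$-function with mean $\mu_\theta\in\mathbf C^d$ and coherence matrix $\Gamma_\theta>0$:
$$
\rho_\theta=\int_{\mathbf C^d}\frac{\exp\{-(\alpha-\mu_\theta)^\dagger\Gamma_\theta^{-1}(\alpha-\mu_\theta)\}}{\pi^d\det\Gamma_\theta}\,|\alpha\rangle\langle\alpha|\,d\alpha .
$$

**(S)** The sample is a single photon, and $\rho_\theta$ is a density matrix of any rank on the span of $a_1^\dagger|0\rangle,\dots,a_d^\dagger|0\rangle$. Every finite-dimensional model can be written in this way.

We assume that $\theta\mapsto(\mu_\theta,\Gamma_\theta)$, respectively $\theta\mapsto\rho_\theta$, is $C^1$ and one-to-one, with a one-to-one differential. For a continuous weight matrix $G(\theta)>0$, the risk of an estimator is
$$
R_n(\theta):=E_\theta\,(\hat\theta-\theta)^TG(\theta)(\hat\theta-\theta).
$$
The estimator is locally unbiased at $\theta_0$ if $E_\theta\hat\theta=\theta+o(|\theta-\theta_0|)$.

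For observables $H=(H_1,\dots,H_r)$, let $Z_\rho(H)_{jk}:=\langle H_jH_k\rangle-\langle H_j\rangle\langle H_k\rangle$. The Holevo bound is
$$
C_H(\theta):=\inf\big\{\operatorname{tr}G(\theta)W \;\big|\; W\text{ real symmetric},\ W\ge Z_{\rho_\theta}(H),\ \operatorname{Tr}(\partial_j\rho_\theta)H_k=\delta_{jk}\big\}. \tag{2.1}
$$
For any measurement on the $n$ samples, an estimator that is locally unbiased at $\theta$ satisfies $nR_n(\theta)\ge C_H(\theta)$ [9, 11].

We call $a^\dagger Xa+\lambda^\dagger a+a^\dagger\lambda$, with $X$ Hermitian and $\lambda\in\mathbf C^d$, a *one-body observable*.

**REMARK 1.** In both models, the infimum (2.1) may be restricted to one-body observables. For (S) this is clear, because $a^\dagger Xa$ acts on one photon as $X$.

For (P) it follows from Holevo's invariance argument [11]. Let $\mathcal K$ be the complex span of $1,a_j,a_j^\dagger,a_j^\dagger a_k$. After a displacement and a unitary change of modes, both of which preserve $\mathcal K$, we have $a_j\rho=q_j\rho a_j$ with $0<q_j<1$. Hence $\mathcal K\rho=\rho\mathcal K$. Since $\log\rho_\theta\in\mathcal K$, Duhamel's formula shows that this space contains every $\partial_j\rho$.

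Given an observable $H_k$, let $H_k'$ be the unique element of $\mathcal K$ with $\operatorname{Tr}\tau H'_k=\operatorname{Tr}\tau H_k$ for all $\tau\in\rho\mathcal K$. As $\rho\mathcal K$ is closed under adjoints, $H_k'$ is Hermitian. Then $H'$ satisfies the constraint in (2.1), and $Z(H)=Z(H')+Z(H-H')\ge Z(H')$. Constant terms in $H'$ can be dropped.

**REMARK 2.** The linear terms can be removed. Append to each sample a coherent mode $a_0$ of amplitude $t>0$, and replace $\lambda^\dagger a+a^\dagger\lambda$ by $(a_0^\dagger\lambda^\dagger a+a^\dagger\lambda a_0)/t$. The means do not change, and $Z$ changes by $O(t^{-2})$. The new observables have the form $a^\dagger Xa$ on $d+1$ modes.

We compare two classes of apparatus.

* A *static receiver* sends the samples, together with independent single-mode sources, through a fixed network of beam splitters and phase shifters, and counts photons at the outputs. Each source is a displaced squeezed vacuum. This includes coherent states and the vacuum.
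* A *classical-light receiver* has only coherent sources, but it works in a finite number of steps. In each step it applies a network to the remaining modes and measures one mode destructively, by an arbitrary POVM with countably many outcomes. All choices may depend on earlier outcomes and on a random seed.

The second class contains the operations of [8, 20], with heterodyne data recorded at any finite resolution.

We use two standard facts. Every unitary transformation of $K$ modes is realized by $O(K^2)$ beam splitters and phase shifters [17]. Also, with $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$, every real symmetric $2K\times2K$ matrix $\Sigma$ satisfying
$$
\Sigma+\tfrac i2J\ge0 \tag{2.2}
$$
is the quadrature covariance matrix of a $K$-mode Gaussian state. This state, with any mean, is obtained from $2K$ displaced squeezed vacua by such a network, discarding $K$ outputs (purification and [1]).

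## 3. Estimation with independent local oscillators

In this section we construct a receiver for one sample and isolate the part of its error that is shot noise. Let $\rho$ be any state. Let $H_j=a^\dagger X_ja$ $(j=1,\dots,r)$, where the Hermitian matrices $X_j$ are linearly independent.

First, mix the sample with $d$ vacuum modes $a'$ to obtain the $2d$ modes
$$
w:=\frac1{\sqrt2}\begin{pmatrix}a+a'\\-i(a-a')\end{pmatrix}.
$$
Substitution gives
$$
w^\dagger A_jw=a^\dagger X_ja+a'^\dagger\bar X_ja',\qquad
A_j:=\begin{pmatrix}\operatorname{Re}X_j&-\operatorname{Im}X_j\\ \operatorname{Im}X_j&\operatorname{Re}X_j\end{pmatrix}. \tag{3.1}
$$
The matrix $A_j$ is real symmetric, and the term in $a'$ annihilates the state.

Next, let $K:=d(2d+1)$. Choose $v_1,\dots,v_K\in\mathbf R^{2d}$ such that the $v_kv_k^T$ form a basis of the real symmetric matrices and $\sum_kv_kv_k^T=I$. For example, take the coordinate vectors and their pairwise sums, and multiply them by the inverse square root of the sum of their outer products. Let $L$ be the matrix with rows $v_k^T$, and complete it to an orthogonal matrix $(L,L')$. Define the diagonal matrix $D_j=\operatorname{diag}(D_{j1},\dots,D_{jK})$ and the symmetric matrix $B_j$ by
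$$
L^TD_jL=A_j,\qquad B_j:=LA_jL^T-D_j .
$$
The $r\times K$ matrix $D=(D_{jk})$ has rank $r$.

Take $K-2d$ squeezed vacua $e$ with $\langle p_e^2\rangle=s/2$ and $\langle x_e^2\rangle=1/(2s)$, where $0<s\le1$, and form the modes
$$
b:=Lw+L'e .
$$
Since $L^Tx_b=x_w$, we have, up to additive constants,
$$
\begin{aligned}
T_j&:=b^\dagger D_jb+\tfrac12x_b^TB_jx_b
=\tfrac12x_w^TA_jx_w+\tfrac12p_b^TD_jp_b\\
&=w^\dagger A_jw+p_w^TL^TD_jL'p_e+\tfrac12p_e^TL'^TD_jL'p_e .
\end{aligned} \tag{3.2}
$$
We fix the constant in $T_j$, independently of $\rho$, so that $\langle T_j\rangle=\langle H_j\rangle$.

Finally, mix each $b_k$ with a local oscillator $g_k=\beta+f_k$ on a beam splitter of transparency $1/2$, and count both outputs. We take $\beta:=s^{-3/2}$. In this section the modes $f_k$ are in the vacuum. The sum and the difference of the two counts are
$$
S_k=b_k^\dagger b_k+g_k^\dagger g_k,\qquad \Delta_k=b_k^\dagger g_k+g_k^\dagger b_k .
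$$
Our statistic is
$$
F_j:=\sum_kD_{jk}S_k+\frac1{4\beta^2}\sum_{k,l}(B_j)_{kl}\,(\Delta_k\Delta_l-\delta_{kl}S_k)-\kappa_j , \tag{3.3}
$$
where $\kappa_j$ is a constant.

Note that $\Delta_k\Delta_l-\delta_{kl}S_k={:}\Delta_k\Delta_l{:}$. Let $\Psi$ be a purification of $\rho$ together with all the sources. When a normally ordered expression acts on $\Psi$, we may replace $g_k$ by $\beta$ and $g_k^\dagger$ by $\beta+f_k^\dagger$. Hence, for a suitable $\kappa_j$ that does not depend on $\rho$,
$$
F_j\Psi=T_j\Psi+\sum_kf_k^\dagger Q_{jk}\Psi+\frac1{4\beta^2}\sum_{k,l}(B_j)_{kl}f_k^\dagger f_l^\dagger b_kb_l\Psi , \tag{3.4}
$$
where
$$
Q_{jk}:=\beta D_{jk}+\frac1{\sqrt2\,\beta}\sum_l(B_j)_{kl}\,x_{b_l}b_k .
$$
In particular $EF_j=\langle H_j\rangle$ for every $\rho$.

Put $\gamma_{jk}:=\langle Q_{jk}\rangle$. By (3.1), (3.2) and (3.4),
$$
(F_j-\langle H_j\rangle)\Psi=(H_j-\langle H_j\rangle)\Psi+\Phi_j+\sum_k\gamma_{jk}f_k^\dagger\Psi . \tag{3.5}
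$$
Here $\Phi_j$ is the sum of four vectors. Two come from the centred terms of (3.2) that contain $p_e$. The others are $\sum_kf_k^\dagger(Q_{jk}-\gamma_{jk})\Psi$ and the last term of (3.4). A quadratic monomial in $b,b^\dagger$ has norm $O(1/s)$ on $\Psi$. So the four vectors have norms $O(s^{1/2})$, $O(s)$, $O(1/(\beta s))$ and $O(1/(\beta^2s))$, and therefore $\|\Phi_j\|^2=O(s)$.

The three kinds of vectors on the right of (3.5) are mutually orthogonal, also for different $j$. Indeed, $e$ is independent of $w$, the operators $p_e$ and $Q_{jk}-\gamma_{jk}$ are centred, and vectors with different numbers of $f$-photons are orthogonal. Taking Gram matrices, we obtain
$$
\operatorname{Cov}(F)=Z'+\tfrac12M(I+iJ)M^T,\qquad Z'=Z_\rho(H)+O(s), \tag{3.6}
$$
where $M:=\sqrt2\,(\operatorname{Re}\gamma,\operatorname{Im}\gamma)$ is a real $r\times2K$ matrix.

**REMARK 3.** Since $\gamma=\beta(D+O(s^2))$, the matrix $M$ has rank $r$ for small $s$. Moreover, the $F_j$ are functions of the same counts, so $\operatorname{Cov}(F)$ is real. Hence (3.6) gives
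$$
\operatorname{Cov}(F)=\operatorname{Re}Z'+\tfrac12MM^T,\qquad \operatorname{Im}Z'=-\tfrac12MJM^T . \tag{3.7}
$$

The shot noise $\frac12MM^T$ is of order $\beta^2$, so this receiver is a poor one by itself.

## 4. Estimation using shared local oscillators

We now apply the receiver of Section 3 to each of the $n$ samples, and change only the origin of the local oscillators. Prepare $K$ beams $\sqrt n\,\beta+h_k$, where the modes $h_1,\dots,h_K$ are in a centred Gaussian state with covariance matrix $\Sigma$. Divide each beam into $n$ equal parts by $n-1$ beam splitters, with the vacuum at the unused ports. The $k$-th local oscillator of the $m$-th sample is then
$$
g_k^{(m)}=\beta+\frac{h_k}{\sqrt n}+(\text{a combination of annihilation operators of vacuum modes}). \tag{4.1}
$$
This is a static receiver. Let $F^{(m)}$ be the statistic (3.3) of the $m$-th sample, and put $\hat H_n:=n^{-1}\sum_mF^{(m)}$.

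**THEOREM 1.** *Let $\rho_0$ be any state of $d$ modes, let $H_1,\dots,H_r$ be linearly independent one-body observables, and let $W$ be a real symmetric matrix with $W>Z_{\rho_0}(H)$. Then the parameters of the receiver can be chosen, independently of $n$, so that for every state $\rho$*
$$
E_\rho\hat H_n=\operatorname{Tr}\rho H+\frac{q(\rho)}n,\qquad
n\operatorname{Cov}_\rho(\hat H_n)=W(\rho)+O(n^{-1}), \tag{4.2}
$$
*and $W(\rho_0)=W$. Here $q(\rho)$ and $W(\rho)$ are polynomials in the moments of $a,a^\dagger$ of order at most four, and the remainder is uniform when these moments are bounded.*

*The squeezing of each source, the mean count of each detector and the number of components per sample are bounded in $n$.*

**PROOF.** By Remark 2 we may assume that $H_j=a^\dagger X_ja$.

First we compute the moments for an arbitrary $\Sigma$. In the normally ordered form of $F_j$, take the expectation over the modes $b$ and replace $f$ by a vector $u\in\mathbf C^K$. By (3.4) and the Hermiticity of $F_j$, the result is
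$$
\varphi_j(u)=\langle H_j\rangle+\sum_k(\gamma_{jk}\bar u_k+\bar\gamma_{jk}u_k)+\varphi^{(2)}_j(u),
$$
where $\varphi^{(2)}_j$ is homogeneous of degree two in $u,\bar u$.

By (4.1), every $f_k^{(m)}$ may be replaced by $h_k/\sqrt n$ in a normally ordered expectation. The modes $b$ of different samples are independent, and the local oscillators of different samples commute. Hence
$$
EF_j^{(1)}=\big\langle{:}\varphi_j(h/\sqrt n){:}\big\rangle,\qquad
EF_j^{(1)}F_k^{(2)}=\big\langle{:}\varphi_j(h/\sqrt n)\,\varphi_k(h/\sqrt n){:}\big\rangle .
$$
The odd moments of $h$ vanish. This gives the first formula of (4.2), with $q_j=\langle{:}\varphi^{(2)}_j(h){:}\rangle$.

The linear part of $\varphi(h)$ is $M$ applied to the quadrature vector of $h$, whose normally ordered covariance matrix is $\Sigma-\frac12I$. Therefore
$$
\operatorname{Cov}(F^{(1)},F^{(2)})=\frac1nM\big(\Sigma-\tfrac12I\big)M^T+O(n^{-2}).
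$$
Similarly, normal ordering of $F_j^{(1)}F_k^{(1)}$ shows that $\operatorname{Cov}(F^{(1)})$ differs from its value (3.7) by $O(n^{-1})$. All these expressions are polynomials in $1/n$ and in the moments of $\rho$ of order at most four. By symmetry among the samples,
$$
\begin{aligned}
n\operatorname{Cov}(\hat H_n)&=\operatorname{Cov}(F^{(1)})+(n-1)\operatorname{Cov}(F^{(1)},F^{(2)})\\
&=\operatorname{Re}Z'+M\Sigma M^T+O(n^{-1}).
\end{aligned} \tag{4.3}
$$
This is the second formula of (4.2), with $W(\rho):=\operatorname{Re}Z'+M\Sigma M^T$.

Next we choose $s$ and $\Sigma$, evaluating $Z'$ and $M$ at $\rho_0$. By (3.6) and Remark 3, there are $s$ and $\delta>0$ such that $W-Z'\ge\delta I$ and $M$ has rank $r$. Put $V:=W-\operatorname{Re}Z'$. By (3.7),
$$
V+\tfrac i2MJM^T=W-Z'\ge\delta I . \tag{4.4}
$$
Let $M^+:=M^T(MM^T)^{-1}$, let $\Pi$ be the orthogonal projection onto $\ker M$, and define
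$$
\Sigma:=M^+V(M^+)^T+\Big(\frac12+\frac{\|M\|^2}{4\delta}\Big)\Pi . \tag{4.5}
$$
Every $z\in\mathbf C^{2K}$ can be written as $z=M^Ty+z'$ with $Mz'=0$. By (4.4),
$$
z^\dagger\big(\Sigma+\tfrac i2J\big)z\ \ge\ \delta|y|^2-\|M\|\,|y|\,|z'|+\frac{\|M\|^2}{4\delta}|z'|^2\ \ge\ 0 .
$$
So $\Sigma$ satisfies (2.2). Since $M\Sigma M^T=V$, we have $W(\rho_0)=W$.

The last assertion holds because $s$, $\beta$ and $\Sigma$ do not depend on $n$. $\Box$

**REMARK 4.** For fixed $H_j=a^\dagger X_ja$ and bounded $W\ge Z_{\rho_0}(H)+2\delta I$, the proof allows $s$ of order $\delta$. Then $\beta^2=O(\delta^{-3})$ and $\|\Sigma\|=O(\delta^{-4})$. We have not optimized these exponents. The network through which a sample passes depends only on $d$. The observables and the weight matrix enter through the sources and the processing of the counts.

## 5. Attaining the Holevo bound

The matrix (4.5) depends on the state. As usual, an estimator that is good for all $\theta$ therefore spends a vanishing fraction of the samples on a preliminary estimate [5, 9].

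**THEOREM 2.** *Consider any model of type (P) or (S).*

*(i) For every $\theta_0$ and $\delta>0$ there are static receivers and estimators, locally unbiased at $\theta_0$ for all large $n$, such that*
$$
\lim_{n\to\infty}nR_n(\theta_0)\le C_H(\theta_0)+\delta .
$$

*(ii) Let $\Theta_0\subset\Theta$ be compact, and let $c$ be a continuous function with $c>C_H$ on $\Theta_0$. There is an estimator that applies one static receiver to $\lceil n^{2/3}\rceil$ samples, applies a second one, selected by the result, to the other samples, and satisfies*
$$
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_0}\big(nR_n(\theta)-c(\theta)\big)\le0 .
$$

*In (i) and (ii) the resources are bounded as in Theorem 1.*

*(iii) If the resources may grow with $n$, there is a two-stage estimator of the same form with $\limsup_n nR_n(\theta)\le C_H(\theta)$ for every $\theta\in\Theta$.*

**PROOF.** (i) The bound $C_H(\theta_0)$ is finite because the differential of the model is one-to-one. By Remark 1 there are one-body observables $H$ and a real matrix $W>Z_{\rho_{\theta_0}}(H)$ such that $\operatorname{tr}G(\theta_0)W<C_H(\theta_0)+\delta$ and $m(\theta):=\operatorname{Tr}\rho_\theta H$ has Jacobian $I$ at $\theta_0$. In particular the $H_j$ are linearly independent.

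Apply Theorem 1. The Jacobian $J_n$ of $E_\theta\hat H_n$ at $\theta_0$ is $I+O(n^{-1})$. The estimator $\theta_0+J_n^{-1}(\hat H_n-E_{\theta_0}\hat H_n)$ is locally unbiased, and $n$ times its risk tends to $\operatorname{tr}G(\theta_0)W$.

(ii) For $\theta_0\in\Theta_0$, choose $H$ and $W$ as above and $\eta>0$ with $(1+\eta)^3\operatorname{tr}G(\theta_0)W<c(\theta_0)$. Use the norm defined by $G(\theta_0)$. On a small closed ball around $m(\theta_0)$, the map $m$ has a $(1+\eta)$-Lipschitz local inverse. Let $\psi$ be the projection onto this ball followed by that inverse. It is bounded and $(1+\eta)$-Lipschitz.

By continuity, $\theta_0$ has a neighbourhood in $\Theta_0$ on which
$$
\psi(m(\theta))=\theta,\qquad G(\theta)\le(1+\eta)G(\theta_0),\qquad(1+\eta)^3\operatorname{tr}G(\theta_0)W(\rho_\theta)\le c(\theta).
$$
By (4.2), the estimator $\psi(\hat H_n)$ has $nR_n(\theta)\le c(\theta)+O(n^{-1})$ uniformly there. Finitely many such neighbourhoods cover $\Theta_0$. Take $\varrho>0$ such that every ball of radius $\varrho$ in $\Theta_0$ lies in one of them.

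To the first $n_1=\lceil n^{2/3}\rceil$ samples, apply the receiver of Section 3 for a basis of the one-body observables, using Remark 2. This gives independent unbiased estimates of their means, with bounded fourth moments. These means are a continuous one-to-one function of $\theta\in\Theta_0$. So the minimum distance estimator $\check\theta\in\Theta_0$ satisfies
$$
\Pr(|\check\theta-\theta|\ge\varrho)=O(n_1^{-2})=o(n^{-1})
$$
uniformly. For the other samples, use the estimator of a neighbourhood that contains the $\varrho$-ball around $\check\theta$. The loss is bounded on the exceptional event, and $n/(n-n_1)\to1$. This proves (ii).

(iii) Let $H$ and $W$ be as in (i), and let $m'(\theta)$ be the Jacobian of $m$. For $\theta$ near $\theta_0$, the pair $m'(\theta)^{-1}H$ and $m'(\theta)^{-1}W(m'(\theta)^{-1})^T$ is admissible in (2.1). Hence $C_H$ is upper semicontinuous, and so it is the pointwise limit of continuous functions $c_k>C_H$.

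Exhaust $\Theta$ by increasing compact sets $\Theta_k$. By (ii), there are estimators and integers $N_k\uparrow\infty$ such that the $k$-th estimator satisfies $nR_n\le c_k+1/k$ on $\Theta_k$ for $n\ge N_k$. Use it when $N_k\le n<N_{k+1}$. $\Box$

## 6. Beam splitters with random transparency

The network that divides the common beams becomes deeper as $n$ grows, so errors of transparency can accumulate in it. Tsuda, Matsumoto and Hayashi [20] met this problem in Hayashi's network and proposed to stop at a fixed depth. Their remedy also works here. Suppose that the angle $\tau$ of every beam splitter is replaced by an independent $N(\tau,\epsilon)$ variable. We assume that $\epsilon$ is known and that the realized angles are unknown.

**THEOREM 3.** *For every model of type (P) or (S), every $\theta_0$ and every $\delta>0$, there is $\epsilon_0>0$ such that Theorem 2(i) remains true for all $\epsilon\le\epsilon_0$.*

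**PROOF.** Fix $n_0$ and a noiseless receiver for $n_0$ samples whose locally unbiased estimator has $n_0R_{n_0}(\theta_0)\le C_H(\theta_0)+\delta/2$. This receiver has finitely many beam splitters, and its estimator is a polynomial in the counts. The first two moments of the estimator are therefore polynomials in the sines and cosines of the angles and in the moments of $\rho_\theta$.

Hence the mean, its Jacobian and the covariance matrix converge to their noiseless values as $\epsilon\to0$. For small $\epsilon$, an affine correction restores local unbiasedness and gives $n_0R_{n_0}(\theta_0)\le C_H(\theta_0)+\delta$. Now average over $\lfloor n/n_0\rfloor$ independent blocks. $\Box$

## 7. Estimation without squeezed light

Hayashi's apparatus uses no squeezing. In this section we show that this feature does not extend to several modes.

Let $d\ge2$ and $r=d^2-1$, and let $\sigma_1,\dots,\sigma_r$ be traceless Hermitian matrices with $\operatorname{tr}\sigma_j\sigma_k=\delta_{jk}$. For $\nu>0$, consider the model of type (P) given by
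$$
\mu_\theta=0,\qquad \Gamma_\theta=\nu I+\sum_j\theta_j\sigma_j,\qquad G=I . \tag{7.1}
$$
At $\theta=0$, the observables $a^\dagger\sigma_ja$ are admissible in (2.1), are proportional to the symmetric logarithmic derivatives, and have $Z=\nu(1+\nu)I$. Hence $C_H(0)=r\nu(1+\nu)$.

**THEOREM 4.** *In the model (7.1), for every $n$, every classical-light receiver and every estimator that is locally unbiased at $0$,*
$$
\frac{nR_n(0)}{C_H(0)}\ \ge\ \max\left\{1+\frac1{6(1+\nu)^2},\ \ \frac{d+1}{(1+\nu)\big(1+3\sqrt{(d+1)\nu}\,\big)^2}\right\}. \tag{7.2}
$$

**PROOF.** Let $\mathcal I$ be the Fisher information matrix of the data at $\theta=0$. The Cramér–Rao inequality gives $R_n(0)\ge r^2/\operatorname{tr}\mathcal I$. We bound $\operatorname{tr}\mathcal I$, and for this we may condition on the random seed.

*Step 1: the likelihood.* The samples are in a coherent state whose amplitude $\alpha\in\mathbf C^{nd}$ is complex normal with covariance matrix $\Gamma_\theta\otimes I_n$. We write $\sigma_j$ for $\sigma_j\otimes I_n$.

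Given $\alpha$, all modes stay in a product of coherent states. The mode measured in step $k$ has amplitude $z_k=\ell_k^\dagger\alpha$ plus a known constant, which we absorb into the POVM $\{E_{k,y}\}$. The vector $\ell_k$ and the POVM are functions of the earlier outcomes. So the outcome sequence $y=(y_1,\dots,y_N)$ has conditional probability
$$
P=\prod_kP_k,\qquad P_k=\langle z_k|E_{k,y_k}|z_k\rangle .
$$
Along each outcome sequence, the measured modes are distinct outputs of one unitary network. Hence $\sum_k\ell_k\ell_k^\dagger\le I$. By adding steps with the trivial POVM, we may assume that
$$
\sum_k\ell_k\ell_k^\dagger=I . \tag{7.3}
$$

Each $P_k$ is real analytic in $z_k$ and has bounded derivatives of every order. Put $\zeta_k:=\partial_{\bar z_k}\log P_k$ and $\mathcal F_k:=\sigma(\alpha,y_1,\dots,y_k)$. For a single mode $a$, we have $\partial_{\bar z}\langle z|E|z\rangle=\langle z|(a-z)E|z\rangle$, and $(a-z)^\dagger|z\rangle$ is a unit vector orthogonal to $|z\rangle$. Summing over the outcomes and using the Schwarz inequality, we get
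$$
E(\zeta_k\mid\mathcal F_{k-1})=0,\qquad E(|\zeta_k|^2\mid\mathcal F_{k-1})\le1 . \tag{7.4}
$$

Write $\sigma_j\ell_k=c_{jk}\ell_k+u_{jk}$ with $u_{jk}\perp\ell_k$, taking $c_{jk}=0$ if $\ell_k=0$. We have $\sum_j\sigma_j^2=(d-1/d)I$. Also, every $d\times d$ density matrix $\omega$ satisfies $\sum_j(\operatorname{tr}\omega\sigma_j)^2=\operatorname{tr}\omega^2-1/d$. Applying this to the partial trace of $\ell_k\ell_k^\dagger/|\ell_k|^2$, we obtain
$$
\sum_jc_{jk}^2\le1-\frac1d,\qquad nd(d-1)\le\sum_{j,k}|u_{jk}|^2\le nr . \tag{7.5}
$$

*Step 2: three expressions for the score.* Fix a sequence $y$ of positive probability. Then $P>0$ for almost all $\alpha$. Let $E_\alpha$ denote integration over $\alpha$ at $\theta=0$. Gaussian integration by parts and $\operatorname{tr}\sigma_j=0$ give
$$
\partial_j\Pr(y)=\frac{E_\alpha[P\,\alpha^\dagger\sigma_j\alpha]}{\nu^2}
=\frac{E_\alpha[\alpha^\dagger\sigma_j\,\partial_{\bar\alpha}P]}{\nu}
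=E_\alpha\sum_{l,m}(\sigma_j)_{lm}\,\partial_{\alpha_l}\partial_{\bar\alpha_m}P .
$$
Here $\partial_{\bar\alpha}P=P\sum_k\ell_k\zeta_k$. With $\chi_k:=P_k^{-1}\partial_{z_k}\partial_{\bar z_k}P_k$, the last integrand equals
$$
P\Big(\sum_kc_{jk}|\ell_k|^2\chi_k+\sum_{l\ne k}\ell_l^\dagger\sigma_j\ell_k\,\bar\zeta_l\zeta_k\Big).
$$
One more integration by parts gives, for each $k$,
$$
\frac1\nu E_\alpha[P\zeta_k\,\alpha^\dagger\ell_k]=E_\alpha\Big[P\Big(|\ell_k|^2\chi_k+\sum_{l:\,l\ne k}\ell_l^\dagger\ell_k\,\bar\zeta_l\zeta_k\Big)\Big].
$$
Since $c_{jk}$ depends only on $y$, we can use this identity to eliminate $\chi_k$. Thus the score $\partial_j\log\Pr(y)$ is the conditional expectation, given $y$, of each of the following three variables:
$$
U_j:=\frac{\alpha^\dagger\sigma_j\alpha}{\nu^2},\qquad
V_j:=\frac1\nu\sum_k\operatorname{Re}(\alpha^\dagger\sigma_j\ell_k\,\zeta_k),
$$
$$
Y_j:=\frac1\nu\sum_kc_{jk}\,\alpha^\dagger\ell_k\,\zeta_k+\sum_{l<k}\ell_l^\dagger u_{jk}\,\bar\zeta_l\zeta_k+\sum_{l>k}\ell_l^\dagger u_{jk}\,\bar\zeta_l\zeta_k .
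$$

*Step 3: the first bound.* By (7.4), $E(V_j\mid\alpha)=0$, so $U_j$ and $V_j$ are uncorrelated. Apply Jensen's inequality to convex combinations of $U_j$ and $V_j$, and optimize the common weight. This gives
$$
\frac1{\operatorname{tr}\mathcal I}\ge\frac1{\sum_jEU_j^2}+\frac1{\sum_jEV_j^2},\qquad \sum_jEU_j^2=\frac{nr}{\nu^2}. \tag{7.6}
$$

Fix $j$ and $k$, and write $u=u_{jk}$. Let $\mathcal G$ be generated by $y_1,\dots,y_{k-1}$ and by the component of $\alpha$ orthogonal to $u$. Suppose first that $u\ne0$. Each $P_l$ is $e^{-|z_l|^2}$ times a sum of squared moduli of entire functions. So, given $\mathcal G$, the variable $t:=u^\dagger\alpha/|u|$ has a density of the form
$$
\pi(t)=e^{-\kappa|t|^2}\sum_m|\phi_m(t)|^2,
$$
where the $\phi_m$ are entire, and $\kappa\le1+1/\nu$ by (7.3).

The logarithm of the sum is subharmonic. Hence $|\partial_t\pi|^2/\pi\le\partial_t\partial_{\bar t}\pi+\kappa\pi$ almost everywhere. The term $\partial_t\partial_{\bar t}\pi$ integrates to zero, because $\pi$ is a Gaussian density times a function with bounded derivatives. Therefore $\int|\nabla\pi|^2/\pi\le4\kappa$. By the Cramér–Rao inequality for a location parameter, the component of $t$ in any real direction has variance at least $\nu/(4(1+\nu))$.

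Now $\Omega:=\alpha^\dagger\sigma_j\ell_k=c_{jk}\bar z_k+|u|\bar t$. Since $u\perp\ell_k$, the amplitude $z_k$ is $\mathcal G$-measurable, and $\zeta_k$ is independent of $t$ given $\mathcal G$. Using $(\operatorname{Re}\Omega\zeta_k)^2=|\Omega\zeta_k|^2-(\operatorname{Im}\Omega\zeta_k)^2$, we obtain
$$
E\big((\operatorname{Re}\Omega\zeta_k)^2\mid\mathcal G\big)\le E(|\zeta_k|^2\mid\mathcal G)\left(E(|\Omega|^2\mid\mathcal G)-\frac{\nu|u|^2}{4(1+\nu)}\right).
$$
This also holds when $u=0$. The second factor is nonnegative, and the first is at most one. Summing over $j$ and $k$, and using (7.3)–(7.5), we get
$$
\nu^2\sum_jEV_j^2\le nr\nu-\frac{nd(d-1)\nu}{4(1+\nu)}\le nr\nu\Big(1-\frac1{6(1+\nu)}\Big).
$$
With (7.6), this yields $nr^2/\operatorname{tr}\mathcal I\ge r\nu\big(\nu+1+\frac1{6(1+\nu)}\big)$, which is the first bound in (7.2).

*Step 4: the second bound.* Let $Y_j^{(1)},Y_j^{(2)},Y_j^{(3)}$ be the three terms of $Y_j$. Each is a sum of martingale differences. By (7.3)–(7.5),
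$$
\sum_jE|Y_j^{(1)}|^2\le\frac{1-1/d}{\nu^2}\,E|\alpha|^2=\frac{n(d-1)}\nu .
$$
Introduce the vector martingales $\xi_k:=\sum_{l\le k}\ell_l\zeta_l$ and $\eta_{j,k}:=\sum_{l\le k}u_{jl}\zeta_l$. They satisfy $E|\xi_N|^2\le nd$ and $\sum_jE|\eta_{j,N}|^2\le nr$.

The vectors $\ell_k$ and $u_{jk}$ are $\mathcal F_{k-1}$-measurable. So Jensen's inequality allows us to replace the martingales at time $k-1$ by their final values:
$$
\sum_jE|Y_j^{(3)}|^2\le\sum_{j,k}E|\ell_k^\dagger\eta_{j,k-1}|^2\le E\sum_{j,k}|\ell_k^\dagger\eta_{j,N}|^2\le nr ,
$$
$$
\begin{aligned}
\sum_jE|Y_j^{(2)}|^2&\le E\sum_{j,k}|u_{jk}^\dagger\xi_N|^2
\le2E\sum_{j,k}\big(|\ell_k^\dagger\sigma_j\xi_N|^2+c_{jk}^2|\ell_k^\dagger\xi_N|^2\big)\\
&\le4(d-1/d)\,E|\xi_N|^2\le4nr .
\end{aligned}
$$
By the inequalities of Jensen and Minkowski,
$$
\sqrt{\operatorname{tr}\mathcal I}\le\sqrt{n(d-1)/\nu}+3\sqrt{nr}=\sqrt{n(d-1)/\nu}\,\big(1+3\sqrt{(d+1)\nu}\big).
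$$
This gives the second bound in (7.2). $\Box$

**REMARK 5.** The limit $d+1$ of (7.2) as $\nu\to0$ is sharp. Split each sample according to a rank-one POVM $\{\ell_k\ell_k^\dagger\}$ that is a projective 2-design, and count the outputs. If the counts are $n_k$, then $(d+1)\sum_kn_k\,\ell_k^\dagger\sigma_j\ell_k/|\ell_k|^2$ is unbiased for $\theta_j$, and its variance at $\theta=0$ is $(d+1)\nu+\nu^2$.

The number $d+1$ is also the factor lost by separate measurements at the maximally mixed state of a $d$-level system, by the inequality of Gill and Massar [5].

## 8. Comparison and conclusion

Table 1 compares the receivers in the model (7.1).

**Table 1.** Values of $nR_n(0)/(d^2-1)$.

| Receiver | Normalized risk |
|---|---|
| Heterodyne detection of each sample | $(1+\nu)^2$ |
| Counting each sample as in Remark 5 | $\nu(d+1+\nu)$ |
| Best classical-light receiver, as $\nu\to0$ | $(d+1)\nu\,(1+o(1))$ |
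| Shared squeezed local oscillators | arbitrarily close to $\nu(1+\nu)$ |
| Holevo bound | $\nu(1+\nu)$ |

In this model, interference between samples and feed-forward gain nothing to leading order in weak light, as long as the sources are classical. Squeezed sources recover the whole collective advantage with neither.

The same receiver applies to single photons. For the Bloch vector of a polarization qubit, of length $u<1$ and with squared Euclidean loss, it brings $nR_n$ arbitrarily close to $3+2u-u^2$. The best value for separate measurements is $(2+\sqrt{1-u^2})^2$ [5, 9].

Our results assume lossless optics and ideal photon counters, and the squeezing given by Remark 4 is large. We have not determined the least squeezing needed for a given excess risk. Gaussian models in which the squeezing of the sample is itself unknown [4] are not covered, because their optimal observables contain terms $a_ja_k$. Whether a static receiver attains the Holevo bound for all such models remains open.
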